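\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}[1]{{GF(#1)}}
\newcommand{\Rang}{\mathrm{Rk}}

\begin{document}

\title{Covering codes of bounded density in rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $1\le\rho<n\le m$. We show that the $m\times n$ matrices over
$\F{q}$ can be covered by at most
$133\,\frac{n}{n-\rho}\,q^{(m-\rho)(n-\rho)}$ balls of rank radius
$\rho$. Hence, for $\rho\le(1-\varepsilon)n$, the sphere-covering bound
is tight up to a factor depending on $\varepsilon$ only. For square
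matrices and a radius proportional to $n$, the classical greedy bound
loses a factor of order $n^2\log q$. If moreover $2\rho<m$, the density
of our coverings tends to $1$ as $q$ grows. When $q^{n-\rho-1}\ge m^3$,
we give explicit codes of density $O\big((n/(n-\rho))^2\big)$, together
with a polynomial-time algorithm that finds a codeword within distance
$\rho$ of any matrix. The codes are unions of linear codes and are not
linear in general.
\end{abstract}

\section{Introduction}

The rank distance between two matrices over a finite field is the rank
of their difference. The packing problem for this distance was solved by
Delsarte, Gabidulin and Roth, who built codes reaching the Singleton
bound for all parameters \cite{Delsarte,Gabidulin,Roth}. Loidreau asked
how much of the space such codes fill \cite{Loidreau}. He showed that
perfect codes do not exist, but that the balls of the packing radius
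around an optimal square code fill a proportion of the space which is
bounded below in terms of the field and the radius alone. For binary
single-error-correcting codes this proportion even tends to $1$. However
it decreases like $q^{-\rho^2}$ with the radius $\rho$, so that packings
of large radius are very far from perfect.

One can also approach perfect codes from the other side, by requiring
that the balls cover the space. The density is then the average number
of balls containing a point. The covering problem, which consists in
finding the smallest code of given covering radius, was posed for rank
metric by Gadouleau and Yan \cite{GY1,GY2}. They determined the optimal
asymptotic rate. Their greedy coverings have density at most
$1+\ln\mathcal{B}_\rho$, where $\mathcal{B}_\rho$ is the volume of a
ball. For $n\times n$ matrices and a radius proportional to $n$, this
bound has order $n^2\log q$, and the codes come with no efficient
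algorithm. They also gave an explicit code, whose density has order
$\binom{n}{\rho}$ in that range \cite[Proposition~3]{GY2}.

The covering radius of linear codes was studied further in
\cite{BR,BBB,BBM,MNV}. In particular Bartoli, Borello and Marino
obtained linear coverings of bounded density when one side of the
matrices equals $\rho$ plus a multiple of the other side
\cite[Theorem~2.1]{BBM}. Their construction needs the two sides to
differ by at least $\rho$.

In this paper we solve the covering problem up to a constant factor, for
every field, every shape and every relative radius bounded away from
$1$. For $1\le\rho<n\le m$, the least number $K$ of balls of radius
$\rho$ covering the $m\times n$ matrices over $\F{q}$ satisfies
\[
\frac14\,q^{(m-\rho)(n-\rho)}\;<\;K\;\le\;
133\,\frac{n}{n-\rho}\,q^{(m-\rho)(n-\rho)}.
\]
The left inequality is the sphere-covering bound, and the right one is
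our main result. Thus, at a fixed relative radius, the optimal density
does not grow with the dimension. By comparison, the density of a
covering of Euclidean space by equal balls grows at least linearly with
the dimension \cite{CFR}.

Several ingredients are known. Forcing part of every codeword to be
zero, so that the corresponding part of the error can be read off, is
the error trapping of Silva, Kschischang and K\"otter \cite{SKK}. It
also underlies the two constructions quoted above. The maps that we call
selectors are closely related to the linear covering arrays of
\cite{SMC} and to the rank extractors of Gabizon and Raz \cite{GR}.
Treating typical and exceptional points separately is usual in Hamming
metric, see \cite{KSV}. What is new is the way the exceptional matrices
are classified. We sort matrices by the number $j$ of extra rows that a
corner with $\rho+1$ columns needs in order to reach rank $\rho$. Each
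extra row saves a factor $q$ in the size of the linear codes that are
used, whereas their number grows only polynomially with $j$.

Section~\ref{Sec:Cov} fixes notation and recalls the sphere-covering
bound. Section~\ref{Sec:Sel} deals with selectors. In
Section~\ref{Sec:Main} we describe the codes and prove the main theorem.
In Section~\ref{Sec:Ends} we sharpen it for radii below $m/2$ and for
radii close to $n$. In the last part we make the codes explicit, under
the condition $q^{n-\rho-1}\ge m^3$, and we give the algorithm.

\section{Coverings in rank metric}\label{Sec:Cov}

A code is a nonempty set of $m\times n$ matrices over $\F{q}$, and the
distance between $X$ and $C$ is $\Rang(X-C)$. Transposition preserves
the rank, so we may suppose that $n\le m$. The radii $0$ and $n$ are
trivial. In the whole paper we assume $1\le\rho<n\le m$, and we put
\[
a=n-\rho,\qquad b=m-\rho,\qquad h=\frac{n}{n-\rho}=1+\frac{\rho}{a}.
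\]
Thus $1\le a\le b$. We write $\mathcal{B}_\rho$ for the number of
$m\times n$ matrices of rank at most $\rho$.

\begin{defi}
A code $\mathcal{C}$ is a {\em $\rho$-covering} if every $m\times n$
matrix is at distance at most $\rho$ from some codeword. Its {\em
density} is $|\mathcal{C}|\,\mathcal{B}_\rho/q^{mn}$. We denote by
$K_q(m,n,\rho)$ the least size of a $\rho$-covering, and by
$D_q(m,n,\rho)$ the least density.
\end{defi}

The density in \cite{Loidreau} is the same ratio taken at the packing
radius, and is at most $1$. Here it is at least $1$.

For $Q\ge2$ let $c_Q=\prod_{i\ge1}(1-Q^{-i})^{-1}$. We have
\begin{equation}\label{Eq:Euler}
\frac1{c_Q}\;\ge\;\Big(1-\frac1Q\Big)\Big(1-\sum_{i\ge2}Q^{-i}\Big)
\;=\;1-\frac1Q-\frac1{Q^2}\;\ge\;\frac14 .
\end{equation}
The number of subspaces of dimension $s$ of $\F{q}^{\rho+s}$ is
$N_s=\prod_{i=1}^s(q^{\rho+i}-1)/(q^i-1)$. The $i$th factor is less than
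$q^\rho/(1-q^{-i})$, which is at most $q^{\rho+1}$. Therefore
\begin{equation}\label{Eq:Gauss}
N_s<c_q\,q^{\rho s}\qquad\mbox{and}\qquad N_s\le q^{(\rho+1)s}.
\end{equation}

\begin{prop}[Sphere-covering bound -- see \cite{GY1}]\label{Prop:Sphere}
We have
\[
1\;\le\;D_q(m,n,\rho)\;<\;c_q\,\frac{K_q(m,n,\rho)}{q^{ab}}.
\]
In particular $K_q(m,n,\rho)>q^{ab}/4$.
\end{prop}

\begin{proof}
A matrix of rank at most $\rho$ vanishes on some subspace of dimension
$a$ of $\F{q}^n$, and $q^{m\rho}$ matrices vanish on a given one. Hence
$\mathcal{B}_\rho\le N_a\,q^{m\rho}<c_q\,q^{\rho a+m\rho}=c_q\,q^{mn-ab}$.
\end{proof}

\section{Selectors}\label{Sec:Sel}

We will need small sets of matrices that can take any prescribed values
on a subspace which is not known in advance. A basis of every extension
$\F{q^e}$ over $\F{q}$ is supposed to be fixed.

\begin{defi}
Let $s,e\ge1$. An {\em $(s,e)$-selector} is a $\F{q}$-linear map
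\[
\varphi=(\varphi_1,\ldots,\varphi_s):\F{q}^{\rho+s}\longrightarrow\F{q^e}^s .
\]
It {\em serves} a subspace $U$ of dimension $s$ if the images of a basis
of $U$ are linearly independent over $\F{q^e}$. We denote by
$\mathcal{L}(\varphi)$ the space formed by the $e\times(\rho+s)$
matrices of the maps $u\mapsto\sum_i\lambda_i\varphi_i(u)$, where
$\lambda_1,\ldots,\lambda_s\in\F{q^e}$.

If $s=0$ or $e=0$, we agree that there is a single $(s,e)$-selector,
called {\em trivial}. It serves every subspace of dimension $s$, and
$\mathcal{L}(\varphi)$ consists of the zero matrix of size
$e\times(\rho+s)$.
\end{defi}

\begin{lemma}\label{Lemma:Interp}
Let $\varphi$ be an $(s,e)$-selector. Then
$|\mathcal{L}(\varphi)|\le q^{se}$. If $\varphi$ serves $U$, then for
every $e\times(\rho+s)$ matrix $M$ there is $L\in\mathcal{L}(\varphi)$
such that $M-L$ vanishes on $U$.
\end{lemma}

\begin{proof}
The bound on the size and the trivial case are clear. Otherwise let
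$u_1,\ldots,u_s$ be a basis of $U$, and view $Mu_l$ as an element of
$\F{q^e}$. The system $\sum_i\lambda_i\varphi_i(u_l)=Mu_l$, for
$l=1,\ldots,s$, has an invertible matrix.
\end{proof}

\subsection{Two elementary families}

\begin{lemma}\label{Lemma:Elem}
Let $s,e\ge1$.
\begin{enumerate}
\item There is a family of $\lceil(\rho+1)/e\rceil\le1+\rho/e$ selectors
of type $(1,e)$ such that every subspace of dimension $1$ is served by
one of them.
\item If $\rho+s\le e$, a single $(s,e)$-selector serves all subspaces
of dimension $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first point, split the $\rho+1$ coordinates into blocks of size
at most $e$. To each block associate the projection on this block,
followed by a linear injection into $\F{q^e}$. A nonzero vector is
nonzero on some block.

For the second point, embed $\F{q}^{\rho+s}$ linearly in $\F{q^e}$ and
take $\varphi(u)=(u,u^q,\ldots,u^{q^{s-1}})$. The images of a basis of
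$U$ form a Moore matrix. It is invertible because the basis is
independent over $\F{q}$.
\end{proof}

\subsection{Random selectors}

Our codes use two selectors at a time.

\begin{defi}
Consider a family of pairs $(\varphi,\psi)$, where $\varphi$ is an
$(s,e)$-selector and $\psi$ is an $(s',e')$-selector. The family is {\em
complete} if, for all subspaces $U\subset\F{q}^{\rho+s}$ of dimension
$s$ and $Y\subset\F{q}^{\rho+s'}$ of dimension $s'$, it contains a pair
such that $\varphi$ serves $U$ and $\psi$ serves $Y$.
\end{defi}

\begin{lemma}\label{Lemma:Random}
Let $\mu>0$. Suppose that $e\ge\mu$ unless $se=0$, and that $e'\ge\mu$
unless $s'e'=0$. Then there is a complete family of size at most
$1+11(\rho+1)(s+s')/\mu$.
\end{lemma}

\begin{proof}
If both types are trivial, one pair is enough. Otherwise let
$Q\ge q^\mu$ be the smallest field size among the nontrivial types. Fix
$U$ and $Y$, and choose $\varphi$ and $\psi$ uniformly and
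independently. Under a nontrivial selector, the images of a basis form a
uniform square matrix over a field with at least $Q$ elements. By
(\ref{Eq:Euler}), the pair fails for $(U,Y)$ with probability at most
\[
f=1-\big(1-Q^{-1}-Q^{-2}\big)^2 .
\]
If $Q=2$ then $f=15/16<2^{-1/11}$. If $Q\ge3$ then
$f\le2Q^{-1}+2Q^{-2}\le8/(3Q)\le Q^{-1/11}$, because $3^{10/11}>8/3$.
In both cases $f\le q^{-\mu/11}$.

Now draw $T=1+\lfloor11(\rho+1)(s+s')/\mu\rfloor$ independent pairs. By
(\ref{Eq:Gauss}), the expected number of $(U,Y)$ for which all of them
fail is at most $q^{(\rho+1)(s+s')}q^{-\mu T/11}<1$. Hence some draw is
complete.
\end{proof}

\subsection{A first covering}

\begin{prop}\label{Prop:OneSided}
Suppose that every subspace of dimension $a$ of $\F{q}^n$ is served by
one of $T$ given $(a,b)$-selectors. Then $K_q(m,n,\rho)\le T\,q^{ab}$.
\end{prop}

\begin{proof}
Take the matrices whose first $\rho$ rows are zero and whose last $b$
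rows form an element of one of the $T$ spaces $\mathcal{L}(\varphi)$.
The first $\rho$ rows of any matrix $X$ vanish on some subspace $U$ of
dimension $a$. By Lemma~\ref{Lemma:Interp} there is a codeword $C$ such
that $X-C$ vanishes on $U$. Then $\Rang(X-C)\le n-a=\rho$.
\end{proof}

\begin{remark}
This proposition summarizes the earlier constructions. With the
$\binom{n}{\rho}$ coordinate projections as selectors one gets the code
of \cite[Proposition~3]{GY2}. When $m\ge n+\rho$, the second point of
Lemma~\ref{Lemma:Elem} gives $T=1$, and this is essentially the argument
of \cite[Theorem~2.1]{BBM}. For square matrices
Lemma~\ref{Lemma:Random} only gives $T=O(\rho)$, because the subspaces
to be served have large dimension. In the next section, nearly all the
cost comes from subspaces of bounded dimension.
\end{remark}

\section{Coverings of bounded density}\label{Sec:Main}

The aim of this section is the following theorem.

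\begin{theorem}\label{Theo:Main}
For every prime power $q$ and all integers $1\le\rho<n\le m$,
\[
K_q(m,n,\rho)\;\le\;
\left(\left\lceil\frac{\rho+1}{m-\rho}\right\rceil
+\frac{264}{q}\cdot\frac{n}{n-\rho}\right)q^{(m-\rho)(n-\rho)}
\;\le\;133\,\frac{n}{n-\rho}\,q^{(m-\rho)(n-\rho)}.
\]
\end{theorem}

We have not tried to optimize the constants. Together with
Proposition~\ref{Prop:Sphere}, the theorem gives the order of magnitude
of the smallest covering.

\begin{corollary}\label{Cor:Bounded}
Let $\varepsilon>0$. For all $q$, all $m\ge n$ and all
$1\le\rho\le(1-\varepsilon)n$,
\[
\frac14<\frac{K_q(m,n,\rho)}{q^{(m-\rho)(n-\rho)}}\le\frac{133}{\varepsilon}
\qquad\mbox{and}\qquad
D_q(m,n,\rho)\le\frac{532}{\varepsilon}.
\]
\end{corollary}

\begin{example}
Let $m=n$, fix $0<R<1$ and take $\rho=\lfloor(1-\sqrt R\,)n\rfloor$. Up
to lower order terms this is the Gilbert--Varshamov distance of square
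codes of rate $R$, computed in \cite{Loidreau}. As $n$ grows, we get
$\rho$-coverings whose rate tends to $R$ and whose density stays below
$532/\sqrt R$.
\end{example}

\subsection{Construction of the codes}

Fix an integer $t$ with $1\le t\le a$. Theorem~\ref{Theo:Main} only uses
$t=1$, and larger values will be used in Section~\ref{Sec:Ends}. For
$0\le j\le b$, the {\em $j$-splitting} of an $m\times n$ matrix is
\[
X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},
\]
where the corner $X_{11}$ has size $(\rho+j)\times(\rho+t)$, so that
$X_{22}$ has size $(b-j)\times(a-t)$. Some blocks are empty when $j=b$
or $t=a$.

Let $\varphi$ be a $(t,b-j)$-selector and let $\psi$ be a
$(j,a-t)$-selector. In the $j$-splitting, we define the $\F{q}$-linear
code
\[
\mathcal{C}_j(\varphi,\psi)=\left\{
\begin{pmatrix}0&C_{12}\\C_{21}&C_{22}\end{pmatrix}
~\Big|~ C_{21}\in\mathcal{L}(\varphi),\ \
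C_{12}^T\in\mathcal{L}(\psi),\ \ C_{22}\mbox{ arbitrary}\right\}.
\]
By Lemma~\ref{Lemma:Interp} its dimension is at most
\begin{equation}\label{Eq:Dim}
t(b-j)+j(a-t)+(b-j)(a-t)=ab-tj .
\end{equation}

\begin{prop}\label{Prop:Construction}
For $j=0,\ldots,b$, let $\mathcal{F}_j$ be a complete family of pairs
formed by a $(t,b-j)$-selector and a $(j,a-t)$-selector. Then
\[
\mathcal{C}=\bigcup_{j=0}^b\ \bigcup_{(\varphi,\psi)\in\mathcal{F}_j}
\mathcal{C}_j(\varphi,\psi)
\]
is a $\rho$-covering, and
$|\mathcal{C}|\le q^{ab}\sum_{j=0}^b|\mathcal{F}_j|\,q^{-tj}$.
\end{prop}

\begin{proof}
The bound on the size comes from (\ref{Eq:Dim}). Let $X$ be any matrix.
We build a codeword close to $X$ in three steps.
\begin{itemize}
\item {\em Choosing the splitting.} Let $j$ be the least integer in
$\{0,\ldots,b\}$ for which the corner $X_{11}$ has rank at least $\rho$,
and let $j=b$ if there is none. For $j=0$ the corner has $\rho$ rows,
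and adding a row raises the rank by at most one. Hence
\[
\Rang(X_{11})\le\rho,\qquad\mbox{with equality if } j<b .
\]
It follows that the kernel of $X_{11}$ contains a subspace $U$ of
dimension $t$, and that the kernel of $X_{11}^T$ contains a subspace $Y$
of dimension $j$.

\item {\em Choosing $C_{21}$ and $C_{12}$.} Take
$(\varphi,\psi)\in\mathcal{F}_j$ such that $\varphi$ serves $U$ and
$\psi$ serves $Y$. By Lemma~\ref{Lemma:Interp} there are
$C_{21}\in\mathcal{L}(\varphi)$ and $C_{12}^T\in\mathcal{L}(\psi)$ such
that $X_{21}-C_{21}$ vanishes on $U$ and $(X_{12}-C_{12})^T$ vanishes on
$Y$.

\item {\em Choosing $C_{22}$.} If $j=b$ there are no lower blocks, and
we take $C=(0~~C_{12})$. Then $(X-C)^T$ vanishes on $Y$, so that
$\Rang(X-C)\le m-b=\rho$.

If $j<b$, the corner has rank $\rho$, so $U$ and $Y$ are the whole
kernels of $X_{11}$ and $X_{11}^T$. Thus the rows of $X_{21}-C_{21}$ lie
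in the row space of $X_{11}$, and the columns of $X_{12}-C_{12}$ lie in
its column space. We can write
\[
X_{21}-C_{21}=PX_{11},\qquad X_{12}-C_{12}=X_{11}S .
\]
With $C_{22}=X_{22}-PX_{11}S$ we obtain a word $C$ of
$\mathcal{C}_j(\varphi,\psi)$ such that
\[
X-C=\begin{pmatrix}I\\P\end{pmatrix}X_{11}\begin{pmatrix}I&S\end{pmatrix}.
\]
\end{itemize}
In both cases $\Rang(X-C)\le\rho$.
\end{proof}

\subsection{Proof of the theorem}

We first bound the total contribution of the indices $j\ge1$. We will
use the inequality
\begin{equation}\label{Eq:bj}
b-j\;\ge\;\frac{b}{j+1}\;\ge\;\frac{a}{j+1}\qquad\mbox{for }0\le j<b,
\end{equation}
which holds because $(j+1)(b-j)-b=j(b-1-j)\ge0$.

\begin{lemma}\label{Lemma:Tail}
Suppose that $t=1$ or $1\le t\le a/2$. Suppose also that every subspace
of dimension $t$ of $\F{q}^{\rho+t}$ is served by one of $T_0$ given
$(t,b)$-selectors. Then
\[
K_q(m,n,\rho)\le\big(T_0+264\,t\,h\,q^{-t}\big)\,q^{ab}.
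\]
\end{lemma}

\begin{proof}
For $j=0$ the second selector is trivial, so the hypothesis provides a
complete family $\mathcal{F}_0$ of size $T_0$.

Let $j\ge1$. By the assumption on $t$, the integer $a-t$ is either zero
or at least $a/2\ge a/(j+1)$. By (\ref{Eq:bj}), the integer $b-j$ is
either zero or at least $a/(j+1)$. Hence Lemma~\ref{Lemma:Random}
applies with $\mu=a/(j+1)$. Since $\rho+1\le n$ and $t+j\le t(j+1)$, it
gives a complete family with
\[
|\mathcal{F}_j|\le1+\frac{11\,n\,(t+j)(j+1)}{a}\le12\,t\,h\,(j+1)^2 .
\]
Since $q^t\ge2$, we get
\[
\sum_{j=1}^b|\mathcal{F}_j|\,q^{-tj}
\le12\,t\,h\,q^{-t}\sum_{j\ge1}\frac{(j+1)^2}{2^{j-1}}
=12\cdot22\;t\,h\,q^{-t},
\]
and we conclude by Proposition~\ref{Prop:Construction}.
\end{proof}

\paragraph{Proof of Theorem~\ref{Theo:Main}.}
Take $t=1$. By the first point of Lemma~\ref{Lemma:Elem} we can apply
Lemma~\ref{Lemma:Tail} with $T_0=\lceil(\rho+1)/b\rceil$. This is the
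first inequality. The second one follows from $T_0\le1+\rho/b\le h$ and
$264/q\le132$. \hfill$\blacksquare$

\section{Small and large radii}\label{Sec:Ends}

\subsection{Radii below $m/2$}

When $2\rho<m$ a single linear code deals with the index $j=0$, and the
other indices can be made negligible.

\begin{prop}\label{Prop:Half}
For every integer $t$ with $1\le t\le\min(a/2,\,m-2\rho)$,
\[
K_q(m,n,\rho)\le\big(1+264\,t\,h\,q^{-t}\big)\,q^{ab}.
\]
\end{prop}

\begin{proof}
We have $\rho+t\le b$. By the second point of Lemma~\ref{Lemma:Elem} we
can take $T_0=1$ in Lemma~\ref{Lemma:Tail}.
\end{proof}

\begin{corollary}
Fix $\varepsilon>0$, and consider parameters with $m\ge n$,
$1\le\rho\le(1-\varepsilon)n$ and $2\rho<m$.
\begin{itemize}
\item When $q\to\infty$, the density $D_q(m,n,\rho)$ tends to $1$,
uniformly in $m$, $n$ and $\rho$.
\item When $q$ is fixed and both $n$ and $m-2\rho$ tend to infinity,
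$D_q(m,n,\rho)\le c_q+o(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $\rho+1\le b$. Theorem~\ref{Theo:Main} and
Proposition~\ref{Prop:Sphere} give
$1\le D_q(m,n,\rho)\le c_q\big(1+264/(\varepsilon q)\big)$, and $c_q$
tends to $1$ by (\ref{Eq:Euler}). For the second point, let $t$ tend to
infinity in Proposition~\ref{Prop:Half}.
\end{proof}

The first point is a covering counterpart of the asymptotically perfect
family of \cite{Loidreau}. It needs a growing field, but it allows a
radius proportional to the length.

\subsection{Radii close to $n$}

The factor $h$ of Theorem~\ref{Theo:Main} is unbounded when $\rho/n$
tends to $1$. If $m\ge(1+\varepsilon)n$, the next proposition shows that
the optimal density is nevertheless $O_\varepsilon(\log n)$ for every
radius.

\begin{prop}
For all $q$ and all $1\le\rho<n\le m$,
\[
K_q(m,n,\rho)\le144\,\frac{m}{m-\rho}\,\lceil\log_2(2h)\rceil\,q^{ab}.
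\]
\end{prop}

\begin{proof}
Let $\tau=\lceil\log_2(2h)\rceil$. By Lemma~\ref{Lemma:Random} with
$s'=0$, for every $s\ge1$ the subspaces of dimension $s$ can be served
by at most $12sm/b$ selectors of type $(s,b)$.

If $\tau\le a/2$, apply Lemma~\ref{Lemma:Tail} with $t=\tau$. Since
$hq^{-\tau}\le1/2$, the factor in front of $q^{ab}$ is at most
$12\tau m/b+132\tau\le144\tau m/b$. If $a<2\tau$,
Proposition~\ref{Prop:OneSided} gives the factor $12am/b\le24\tau m/b$.
\end{proof}

For the largest radius, a greedy argument improves on the
sphere-covering bound and often gives the exact value.

\begin{prop}
For $2\le n\le m$,
\[
q^{m-n+1}\;\le\;K_q(m,n,n-1)\;\le\;
\left\lceil\frac{n}{m-n+1}\right\rceil q^{m-n+1}.
\]
In particular $K_q(m,n,n-1)=q^{m-n+1}$ when $m\ge2n-1$.
\end{prop}

\begin{proof}
Here $a=1$, and the upper bound comes from
Proposition~\ref{Prop:OneSided} and Lemma~\ref{Lemma:Elem}. Suppose now
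that $|\mathcal{C}|<q^{m-n+1}$. We choose the columns of a matrix $X$
one after the other, so that the first $i$ columns of $X-C$ are
independent for every $C\in\mathcal{C}$. At step $i\le n$, at most
$|\mathcal{C}|\,q^{i-1}<q^m$ vectors are forbidden, so the choice is
possible. The resulting matrix is at distance $n$ from every codeword.
\end{proof}

\section{A family of explicit coverings}

Randomness was used only to choose the selectors. We now replace it by
an algebraic choice, at the price of a second factor $h$. The
description of the code consists of a list of irreducible polynomials,
and any list with the prescribed degrees will do.

\begin{theorem}\label{Theo:Explicit}
Let $1\le\rho<n\le m$ and suppose that $q^{n-\rho-1}\ge m^3$. There is
an explicit $\rho$-covering $\mathcal{C}$, defined by $O(m^3)$
irreducible polynomials over $\F{q}$ of degree less than $m$, such that
\[
|\mathcal{C}|\le300\left(\frac{n}{n-\rho}\right)^2q^{(m-\rho)(n-\rho)}.
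\]
Given these polynomials and any matrix $X$, a deterministic algorithm
finds $C\in\mathcal{C}$ with $\Rang(X-C)\le\rho$, using a number of
operations in $\F{q}$ that is polynomial in $m$.
\end{theorem}

The selectors that we use are the rank extractors of \cite{GR}, reduced
modulo irreducible polynomials. Identify $\F{q}^{\rho+j}$ with the
polynomials in $x$ of degree less than $\rho+j$. To a monic irreducible
polynomial $p$ of degree $e$ we associate the $(j,e)$-selector
\[
\psi_p(y)=\big(y(x),\,y(x^2),\,\ldots,\,y(x^j)\big)\bmod p .
\]

\begin{lemma}[after \cite{GR}]\label{Lemma:GR}
Let $j\ge1$ and $\delta_j=(\rho+j-1)j(j+1)/2$. For every subspace $Y$ of
dimension $j$, there are at most $\delta_j/e$ monic irreducible
polynomials $p$ of degree $e$ such that $\psi_p$ does not serve $Y$.
\end{lemma}

\begin{proof}
Take a basis $y_1,\ldots,y_j$ of $Y$ with degrees $d_1<\cdots<d_j$, and
let $W(x)=\det\big(y_l(x^i)\big)_{1\le i,l\le j}$. The term of $W$
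indexed by a permutation $\pi$ has degree $\sum_ii\,d_{\pi(i)}$. By the
rearrangement inequality, only the identity reaches the maximum. Hence
$W$ is nonzero, and its degree is at most $\delta_j$. The selector
$\psi_p$ fails exactly when $p$ divides $W$.
\end{proof}

\paragraph{Proof of Theorem~\ref{Theo:Explicit}.}
We apply Proposition~\ref{Prop:Construction} with $t=1$. The hypothesis
implies $a\ge2$. Put $e=a-1$, so that $e\ge a/2$.
\begin{itemize}
\item {\em The first selector.} For $j<b$ we take the
$(1,b-j)$-selectors of the first point of Lemma~\ref{Lemma:Elem}. They
need one irreducible polynomial of degree $b-j$. By (\ref{Eq:bj}) their
number is at most $1+(j+1)\rho/a\le(j+1)h$. For $j=b$ we take the
trivial selector.

\item {\em The second selector.} For $j=0$ we take the trivial selector.
For $j\ge1$ let $g_j=1+\lfloor\delta_j/e\rfloor$. There are at least
$q^e/(2e)$ monic irreducible polynomials of degree $e$, see
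\cite{Shoup}. Since $\delta_b<m^3/2\le q^e/2$, we can fix a list of
$g_b$ distinct ones. We take the selectors $\psi_p$ given by the first
$g_j$ polynomials of the list. By Lemma~\ref{Lemma:GR}, one of them
serves any given $Y$. Since $\rho+j-1\le j\rho$, we have
\[
g_j\le1+j^2(j+1)\frac{\rho}{a}\le(j+1)^3h .
\]

\item {\em The size.} Let $\mathcal{F}_j$ consist of all pairs of these
selectors. This family is complete, and
\[
|\mathcal{C}|\le q^{ab}\,h^2\sum_{j\ge0}\frac{(j+1)^4}{2^j}=300\,h^2q^{ab}.
\]

\item {\em The algorithm.} We follow the proof of
Proposition~\ref{Prop:Construction}. The index $j$ and the subspaces $U$
and $Y$ are found by Gaussian elimination. A selector serving $U$ is
given by a block on which $U$ is nonzero. A selector serving $Y$ is
found by computing $O(m^3)$ determinants of size $j$ over fields with
$q^e$ elements. Finally $C_{21}$, $C_{12}$, $P$ and $S$ are obtained by
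solving linear systems of size at most $m$, over extensions of degree at
most $m$. \hfill$\blacksquare$
\end{itemize}

\begin{remark}
The irreducible polynomials can be found once and for all in expected
polynomial time, by testing random polynomials \cite{Shoup}. The
algorithm returns a codeword within distance $\rho$, which need not be a
closest one. This codeword is specified by $j$, a pair of
$\mathcal{F}_j$ and $ab-j$ elements of $\F{q}$, and there are at most
$300h^2q^{ab}$ such triples. Hence, under the hypothesis of
Theorem~\ref{Theo:Explicit} and for $\rho\le(1-\varepsilon)n$, any
matrix can be efficiently stored up to an error of rank at most $\rho$
with $ab\log_2q+O_\varepsilon(1)$ bits. By
Proposition~\ref{Prop:Sphere}, any fixed-length encoding needs more than
$ab\log_2q-2$ bits.
\end{remark}

\section{Conclusion}

We have shown that the sphere-covering bound in rank metric is tight up
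to a constant factor whenever the relative radius is bounded away from
$1$. Under the condition $q^{n-\rho-1}\ge m^3$, this is achieved by
explicit codes with a polynomial-time algorithm. These codes do not
involve linearized polynomials. They are designed for covering only, and
we make no claim about their minimum distance.

Two questions are not settled here. For square matrices we prove no
lower bound that exceeds the sphere-covering bound by more than a
constant factor. It would be interesting to know whether
$\frac{n}{n-\rho}\,q^{(n-\rho)^2}$ is the true order of $K_q(n,n,\rho)$
for fixed $q$ and all radii. Besides, for square matrices and
$\rho\ge n/2$ our construction uses several different linear codes
already at the index $j=0$. We do not know whether a single linear code
can have bounded density at relative radii between $1/2$ and $1$.

\end{document}
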